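\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks
\begin{document}

\title{The Communication Complexity of\\ Non-convex Regularized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regularized federated learning, each of $n$ machines keeps its own model in $\R^d$, and a penalty of strength $\lambda$ ties the models together. We determine how much communication this problem needs when the local losses are $L$-smooth but non-convex and the objective satisfies a Polyak-\L ojasiewicz condition with constant $\mu$. Let $\kappa=\min\{L,\lambda\}/\mu$. In high dimension, relative accuracy $\eps$ takes $\Theta(\kappa\log(1/\eps))$ rounds. When $\kappa$ exceeds a constant multiple of $\sqrt n$, it takes $\Theta(d\sqrt n\,\kappa\log(1/\eps))$ bits. One local gradient method attains both bounds. The lower bounds hold for every randomized protocol, with unlimited local computation and arbitrary encodings. They include classical federated learning, and they also give the optimal numbers of rounds and bits for finding a stationary point of a general smooth objective.
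\end{abstract}

\section{Introduction}

Federated learning (FL) trains a model on data that remain on $n$ machines connected to a server~\cite{fedavg}. Communication is usually the scarce resource. Local training is used to save rounds, and compression is used to save bits. This paper determines how much these techniques, or any others, can save on non-convex losses.

The classical formulation of FL is
\begin{equation}\label{FL}
\min_{x\in\R^d}\ \frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only machine $i$ knows $f_i$. For heterogeneous data, Hanzely and Richt\'arik~\cite{HR} proposed the regularized problem
\begin{equation}\label{RFL}
\min_{x_1,\dots,x_n\in\R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2,
\end{equation}
where $\bar x=\frac1n\sum_i x_i$. Problem \eqref{FL} is the case $\lambda=\infty$.

For $L$-smooth and $\mu$-strongly convex losses, Hanzely et al.~\cite{HHHR} showed that the optimal number of rounds for \eqref{RFL} has order $\sqrt{\min\{L,\lambda\}/\mu}\,\log(1/\eps)$, among methods whose iterates stay in the span of earlier oracle answers. Liu and Zhou~\cite{LZ} replaced convexity by a Polyak-\L ojasiewicz (PL) condition on $F$. They proved that loopless local gradient descent with decaying step sizes converges in this setting, with error bounds that decay at best like the inverse of the iteration count. Their work leaves open how much communication is actually needed under the PL condition.

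Earlier lower bounds that grow with the condition number restrict the algorithm. In oracle models, the zero-chain technique of Carmon et al.~\cite{CDHS} was adapted to PL functions by Yue, Fang and Lin~\cite{YFL}, and further results appear in~\cite{BLL,MKT}. The distributed non-convex bounds of~\cite{Patel,Huang} concern zero-respecting methods, and~\cite{Huang} also lets an adversary choose the compressor. These arguments do not apply to a machine that inspects its whole loss. Such a machine can read off the hidden directions of a zero-chain and encode them as it likes.

Lower bounds without such restrictions go back to Tsitsiklis and Luo~\cite{TL}. Their bit bounds, and the many-machine bounds of Korhonen and Alistarh~\cite{KA}, do not grow with the condition number. That dependence is raised as a question in~\cite{KA}. Arjevani and Shamir~\cite{AS}, working with convex losses, likewise asked for multi-round lower bounds without structural assumptions.

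We answer both questions in the non-convex setting of~\cite{LZ}. With $\kappa=\min\{L,\lambda\}/\mu$, our contributions are the following.
\begin{itemize}
\item We prove that in high dimension every randomized protocol needs $\Omega(\kappa\log(1/\eps))$ rounds, even if its messages are far longer than any polynomial in $d$.
\item For $\kappa\ge C\sqrt n$, we prove that in high dimension every randomized protocol must send $\Omega(d\sqrt n\,\kappa\log(1/\eps))$ bits, however many rounds it uses.
\item We give a local gradient method that attains both bounds at once, up to absolute constants.
\item Without the PL condition, we obtain the corresponding tight bounds for finding a stationary point.
\end{itemize}

The lower bounds are the main results. They rest on a construction that embeds a long interactive computation in a smooth function with no spurious stationary points. One block of coordinates is reused at every stage, so the communication can greatly exceed the length of the solution.

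Several ingredients have earlier sources. Scaling the links of a chain geometrically to obtain a PL function is an idea of~\cite{YFL}. Embedding communication problems in potential functions is familiar from local search~\cite{BDN}. Our information argument follows the direct-sum method of~\cite{BJKS,JKS}, and it uses the entropy power inequality as in the Gaussian CEO problem~\cite{Oohama}.

\section{Methodology}

\subsection{Problem statement}

We consider \eqref{RFL} with $0<\lambda\le\infty$ and write $F^*=\inf F$. For a tuple $x=(x_i)_{i=1}^n$, let $\|x\|_n^2=\frac1n\sum_i\|x_i\|^2$. The gradient of $F$ for this norm is
\[
G(x)=\big(\nabla f_i(x_i)+\lambda(x_i-\bar x)\big)_{i=1}^n .
\]
When $\lambda=\infty$, $F$ is the objective of \eqref{FL}, $G=\nabla F$, and all machines must return the same point.

A \emph{protocol} runs in rounds. In each round, every machine sends a binary string to the server, which forwards all strings to all machines for free. A message is any measurable function of the sender's loss, the messages of earlier rounds, and shared random coins. Given the earlier messages and the coins, the possible messages of a machine form a prefix-free set. This set may consist of the empty string alone. At the end, machine $i$ outputs a point $\hat x_i$. Local computation is unrestricted.

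The protocol uses $T$ rounds and $B$ bits if it never exceeds these budgets on any input, where $B$ counts the bits sent by all machines together. It has \emph{accuracy} $\eps$ on a class of problems with $F(0)-F^*\le\Delta$ if, on every problem of the class,
\[
\Pr\big[F(\hat x)-F^*\le\eps\Delta\big]\ge0.9 .
\]
Throughout, $\Lambda=\min\{L,\lambda\}$, and $c,C$ denote positive absolute constants.

\subsection{Algorithm: local descent with tracking}

We introduce a shared variable $w$ and local variables $y_i$, and minimize $H(w,y)=\frac1n\sum_i h_i(w,y_i)$, where
\begin{equation}\label{lift}
\begin{array}{lll}
h_i(w,y_i)=f_i(y_i)+\frac\lambda2\|y_i-w\|^2, & x_i=y_i, & \text{if }\lambda\le L,\\[3pt]
h_i(w,y_i)=f_i(w+y_i)+\frac\lambda2\|y_i\|^2, & x_i=w+y_i, & \text{if }\lambda> L.
\end{array}
\end{equation}
For $\lambda=\infty$ we fix $y_i=0$ and omit all steps and derivatives in $y_i$.

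Let $\ell=60\Lambda$. Given $w^{t+1}$, machine $i$ runs gradient descent on $h_i(w^{t+1},\cdot)+\frac\ell2\|\cdot-y_i^t\|^2$, starting from $y_i^t$. It stops at a point $y_i^{t+1}$ with
\begin{equation}\label{local}
\begin{gathered}
h_i(w^{t+1},y_i^{t+1})+\tfrac\ell2\|y_i^{t+1}-y_i^t\|^2\le h_i(w^{t+1},y_i^t),\\
\|\nabla_yh_i(w^{t+1},y_i^{t+1})\|\le2\ell\|y_i^{t+1}-y_i^t\|.
\end{gathered}
\end{equation}
This takes finitely many steps. If $y_i^t$ is stationary, it qualifies. Otherwise the iterates stay away from $y_i^t$ after the first step, while their gradients tend to zero because the local objective is smooth and bounded below.

Messages use a quantizer $\mathcal Q$ of the type in~\cite{QSGD}. Fix $r_0>0$. Given $u\in\R^d$, let $r$ be the least of $r_0,2r_0,4r_0,\dots$ with $r\ge\|u\|$. Round each coordinate of $u$ at random, without bias, to a neighboring multiple of $r/\sqrt d$. Then
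\begin{equation}\label{quant}
\E\mathcal Q(u)=u,\qquad \E\|\mathcal Q(u)-u\|^2\le r^2/4\le\|u\|^2+r_0^2 .
\end{equation}
The resulting integer vector has $\ell_1$ norm at most $2d$. Hence $O(d+\log(1+\|u\|/r_0))$ bits describe $\mathcal Q(u)$.

Algorithm~\ref{alg} combines these steps. Its tracking rule is that of DASHA~\cite{DASHA}, a successor of MARINA~\cite{MARINA}, and its local step is proximal alternating minimization~\cite{ABRS}. For $\lambda=\infty$ its rate is essentially known from~\cite{DASHA}. For finite $\lambda$, the proximal term makes the decrease of $H$ pay for the movement of the local models. This gives the dependence on $\Lambda$ even when the local subproblems are non-convex.

\begin{algorithm}[ht]
\caption{Local descent with tracking}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} probability $p$, resolution $r_0$, horizon $T$. Write $v_i^t=\nabla_wh_i(w^t,y_i^t)$.
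\STATE Set $w^0=0$ and $y_i^0=0$. Each machine sends $g_i^0=\mathcal Q(v_i^0)$.
\FOR{$t=0,\dots,T-1$}
\STATE $w^{t+1}=w^t-\frac1{2\ell n}\sum_i g_i^t$
\FOR{$i=1,\dots,n$ in parallel}
\STATE find $y_i^{t+1}$ satisfying \eqref{local}
\STATE $u_i^t=v_i^{t+1}-v_i^t-\frac p8(g_i^t-v_i^t)$
\STATE with probability $p$, decided by an independent shared coin, send $\mathcal Q(u_i^t)$ and set $g_i^{t+1}=g_i^t+\mathcal Q(u_i^t)/p$; otherwise set $g_i^{t+1}=g_i^t$
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} the points $x_i$ given by \eqref{lift}
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

The upper bounds are proved in Appendix~\ref{appU} and the lower bounds in Appendix~\ref{appL}. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\subsection{Results under the PL condition}

\begin{assumption}\label{A1}
Each $f_i$ is $L$-smooth, $F(0)-F^*\le\Delta$, and $\|\nabla f_i(0)\|^2\le2L\Delta$ for all $i$.
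\end{assumption}

\begin{assumption}\label{A2}
$F$ attains its infimum, and $\frac12\|G(x)\|_n^2\ge\mu(F(x)-F^*)$ for all $x$.
\end{assumption}

The gradient bound in Assumption~\ref{A1} fixes the scale of the first message. It holds whenever $f_i(0)-\inf f_i\le\Delta$. Assumption~\ref{A2} is the PL condition of~\cite{LZ}, whose constant equals $\mu/n$ because that paper uses the unnormalized norm. We put
\[
\kappa=\Lambda/\mu,\qquad T_*=\kappa\log(1/\eps).
\]

\begin{theorem}\label{T1}
Let $\kappa\ge1$ and $0<\eps\le1/2$. With $p=\max\{n^{-1/2},\kappa^{-1}\}$ and $r_0^2=c\mu\eps\Delta$, Algorithm~\ref{alg} gives a protocol of accuracy $\eps$ under Assumptions~\ref{A1} and~\ref{A2}. It uses $O(T_*)$ rounds and
\[
O\Big(\big(d+\log(n\kappa/\eps)\big)\,\big(n+\sqrt n\,\kappa\big)\log(1/\eps)\Big)\quad\text{bits}.
\]
\end{theorem}

No protocol needs substantially fewer rounds, unless its messages are extremely long.

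\begin{theorem}\label{T2}
There are absolute constants $c,C,\eps_0>0$ with the following property. Let $n\ge2$, $0<\lambda\le\infty$, $\kappa\ge C$ and $0<\eps\le\eps_0$. Suppose that a protocol with $T$ rounds and $B$ bits has accuracy $\eps$ under Assumptions~\ref{A1} and~\ref{A2}. If $d\ge CT_*^2\log(B+T_*)$, then
\[
T\ge c\,\kappa\log(1/\eps).
\]
\end{theorem}

The budget $B$ may be exponential in $d/T_*^2$. For strongly convex losses, local training reduces the dependence on the condition number to its square root~\cite{HHHR,ProxSkip}. Theorem~\ref{T2} rules out such a reduction under the PL condition. The next theorem gives the limit of compression.

\begin{theorem}\label{T3}
There are absolute constants $c,C,\eps_0>0$ with the following property. Let $n\ge2$, $0<\lambda\le\infty$, $\kappa\ge C\sqrt n$, $0<\eps\le\eps_0$ and $d\ge Cn^{-1/2}T_*\log(nd)$. Every protocol of accuracy $\eps$ under Assumptions~\ref{A1} and~\ref{A2} uses
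\[
B\ge c\,d\sqrt n\,\kappa\log(1/\eps)
\]
bits, whatever its number of rounds.
\end{theorem}

In this range $\log(n\kappa/\eps)=O(d)$ and $n=O(\sqrt n\,\kappa)$. Theorems~\ref{T1} and~\ref{T3} therefore match up to an absolute constant in $n$, $d$, $L$, $\lambda$, $\mu$ and $\eps$.

\subsection{Results without the PL condition}

For a general smooth objective, the goal is a point $\hat x$ with $\|G(\hat x)\|_n\le\delta$, again with probability at least $0.9$.

\begin{theorem}\label{T4}
Let $n\ge2$ and $T_\delta=\Lambda\Delta/\delta^2\ge C$. For this goal, under Assumption~\ref{A1} alone, the following hold.
\begin{enumerate}
\item One protocol uses $O(T_\delta)$ rounds and $O\big((d+\log(nT_\delta))(n+\sqrt n\,T_\delta)\big)$ bits.
\item If $d\ge CT_\delta^2\log(B+T_\delta)$, every protocol with $B$ bits needs $cT_\delta$ rounds.
\item If $T_\delta\ge C\sqrt n$ and $d\ge Cn^{-1/2}T_\delta\log(nd)$, every protocol needs $c\,d\sqrt n\,T_\delta$ bits.
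\end{enumerate}
\end{theorem}

\section{Conclusion}

We have determined the round and bit complexities of regularized federated learning with smooth non-convex losses, both under the PL condition and for stationary points. For a fixed PL constant, the regularization parameter enters both complexities through $\min\{L,\lambda\}$. Local gradient steps with occasional quantized messages are optimal among all protocols in the stated ranges.

The lower bounds are worst-case statements. They require high dimension, and the hard losses contain very large tables. We have not determined the complexity in low dimension or the bit complexity for $\kappa\ll\sqrt n$, and the upper bound does not charge for the server's broadcasts.

\appendix

\section{Proof of the Upper Bounds}\label{appU}

We begin with the decrease in one round. Write $H_t=H(w^t,y^t)$ and $\delta_i^t=g_i^t-v_i^t$. Bars denote averages over $i$. Set
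\[
S_t=\|w^{t+1}-w^t\|^2+\|y^{t+1}-y^t\|_n^2,\qquad R_t=\|\bar\delta^t\|^2+\tfrac2n\|\delta^t\|_n^2 .
\]
In both cases of \eqref{lift}, $\nabla_wh_i$ is $\Lambda$-Lipschitz in each of $w$ and $y_i$. Put $\sigma=w^{t+1}-w^t$, so that $\bar v^t=-2\ell\sigma-\bar\delta^t$. Then
\[
H(w^{t+1},y^t)\le H_t-2\ell\|\sigma\|^2-\langle\bar\delta^t,\sigma\rangle+\tfrac\ell2\|\sigma\|^2
\le H_t-\tfrac\ell2\|\sigma\|^2+\tfrac1{4\ell}\|\bar\delta^t\|^2 .
\]
Adding the first inequality of \eqref{local} gives
\begin{equation}\label{descent}
H_{t+1}\le H_t-\tfrac\ell2S_t+\tfrac1{4\ell}R_t .
\end{equation}
It remains to relate $S_t$ to the gradient and to control the tracking error $R_t$.

\subsection{Gradient and tracking estimates}

Let $D^2=\|\nabla_wH\|^2+\frac1n\sum_i\|\nabla_yh_i\|^2$, and let $D_t$ be its square root at $(w^t,y^t)$.

\begin{lemma}\label{Llift}
We have $H\ge F(x)$, $\|G(x)\|_n^2\le2D^2$ and $D_{t+1}^2\le27\ell^2S_t+3R_t$. Under Assumption~\ref{A2} with $\mu\le\lambda$, also $H-F^*\le2D^2/\mu$.
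\end{lemma}

\begin{proof}
For $\lambda=\infty$ we have $H=F$ and $D=\|G\|$. For finite $\lambda$, put
\[
q=\lambda(w-\bar x),\qquad e_i=\nabla_yh_i=\nabla f_i(x_i)+\lambda(x_i-w).
\]
Then $H=F(x)+\|q\|^2/(2\lambda)$ and $G_i=e_i+q$. Moreover, $q=\nabla_wH$ if $\lambda\le L$, and $q=\nabla_wH-\bar e$ otherwise. In both cases $\|G\|_n^2\le2D^2$ and $\|q\|^2\le2D^2$. The PL condition gives $H-F^*\le D^2/\mu+D^2/\lambda$.

For the remaining estimate, the Lipschitz property of $\nabla_wh_i$ gives
\[
\|\bar v^{t+1}\|\le3\ell\|\sigma\|+\ell\|y^{t+1}-y^t\|_n+\|\bar\delta^t\| .
\]
Square this and use the second inequality of \eqref{local}.
\end{proof}

\begin{lemma}\label{Ltrack}
Conditionally on everything before the coins of iteration $t$,
\[
\E R_{t+1}\le\Big(1-\frac p{32}\Big)R_t+\frac{24\Lambda^2S_t+3r_0^2}{np}.
\]
\end{lemma}

\begin{proof}
Let $a=p/8$. We have $\delta_i^{t+1}=(1-a)\delta_i^t+\zeta_i$ with independent centered vectors $\zeta_i$. By \eqref{quant},
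\[
\E\|\zeta_i\|^2\le\frac{2\|u_i^t\|^2+r_0^2}{p}\le\frac4p\|v_i^{t+1}-v_i^t\|^2+\frac a2\|\delta_i^t\|^2+\frac{r_0^2}p .
\]
The average of the right side is at most $\frac a2\|\delta^t\|_n^2+N_t$, where $N_t=(8\Lambda^2S_t+r_0^2)/p$. Hence
\[
\E\|\delta^{t+1}\|_n^2\le(1-\tfrac a2)\|\delta^t\|_n^2+N_t,\qquad
\E\|\bar\delta^{t+1}\|^2\le(1-a)\|\bar\delta^t\|^2+\tfrac1n\big(\tfrac a2\|\delta^t\|_n^2+N_t\big).
\]
Add $2/n$ times the first inequality to the second.
\end{proof}

\subsection{Deriving the rates}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $X_t=\E H_t-F^*$ and $Y_t=\frac{32}{p\ell}\E R_t$. Since $np^2\ge1$ and $768\Lambda^2\le\ell^2/4$, inequality \eqref{descent} and Lemma~\ref{Ltrack} give
\begin{align}
X_{t+1}+Y_{t+1}&\le X_t+Y_t-\frac\ell4\E S_t-\frac3{4\ell}\E R_t+\frac{96r_0^2}\ell\label{lyap1}\\
&\le X_t+\Big(1-\frac p{64}\Big)Y_t-\frac{\E D_{t+1}^2}{108\ell}+\frac{96r_0^2}\ell .\label{lyap2}
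\end{align}
The second line uses Lemma~\ref{Llift}.

Initially $X_0\le\Delta$. Also $v_i^0=0$ if $\lambda\le L$, and $v_i^0=\nabla f_i(0)$ otherwise. Thus $\|v_i^0\|^2\le2\Lambda\Delta$, so $\E R_0\le3(2\Lambda\Delta+r_0^2)/n$ and $Y_0=O(\Delta)$.

Put $\vartheta=\mu/(216\ell)$. By Lemma~\ref{Llift}, $\E D_{t+1}^2/(108\ell)\ge\vartheta X_{t+1}$. Since $p\ge1/\kappa$, we have $1-p/64\le(1+\vartheta)^{-1}$. Therefore $Z_t=(1+\vartheta)X_t+Y_t$ satisfies
\[
Z_{t+1}\le\frac{Z_t}{1+\vartheta}+\frac{96r_0^2}\ell,\qquad\text{so}\qquad Z_t\le\frac{C\Delta}{(1+\vartheta)^t}+\frac{Cr_0^2}\mu .
\]
For $T=\lceil CT_*\rceil$ this gives $\E F(\hat x)-F^*\le\eps\Delta/20$. The error exceeds $\eps\Delta$ with probability at most $0.05$.

The expected number of messages is $n+pnT=O((n+\sqrt n\,\kappa)\log(1/\eps))$. We abort if the shared coins call for more than $100$ times this number. The bound $Z_t=O(\Delta)$ and \eqref{lyap1} give $\E S_t=O(\Delta/\ell)$ and $\E\|\delta^t\|_n^2=O(n\ell\Delta)$. Hence $\E\|u^t\|_n^2=O(n\Lambda\Delta)$. By Markov's inequality, with probability at least $0.99$ every quantized vector has squared norm $O(n^2T\Lambda\Delta)$. A machine that sees a larger vector sends an abort flag. Each message then has $O(d+\log(n\kappa/\eps))$ bits, and the total failure probability is at most $0.07$.
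\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}, part 1]
Take $p=n^{-1/2}$, $r_0=c\delta$ and $T=\lceil CT_\delta\rceil$. Inequalities \eqref{lyap1} and \eqref{lyap2} do not use the PL condition. Summing them gives $X_t+Y_t=O(\Delta)$ for $t\le T$ and $\frac1T\sum_{t=1}^T\E D_t^2\le\delta^2/40$. Output the iterate at a shared uniformly random time. By Lemma~\ref{Llift}, $\E\|G(\hat x)\|_n^2\le\delta^2/20$. The bits are counted as above.
\end{proof}

\section{Proof of the Lower Bounds}\label{appL}

Let $n'=\lfloor n/2\rfloor$, and form two groups I and II of $n'$ machines each. If $n$ is odd, the remaining machine has no private data.

The hard function has $k$ stages. Stage $j$ rewards the optimizer for storing a short \emph{tag} $\tau_j$, the only tag that both groups accept. These rewards alone would leave stationary points at which a tag has not been found. We therefore add weak guidance at the first unfinished stage. Group I pulls a shared register $w$ to a certain vector, and group II reads $w$ and pulls the stored tag to $\tau_j$. The guidance is then switched off, and $w$ is free for the next stage. It is enough to make the function PL, but following it costs communication.

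\subsection{A chain of verified tags}

A \emph{code} is a set $\mathcal U$ of unit vectors in $\R^m$ at pairwise distance at least $1$. For every $U\ge2$ there is a code of size $U$ with $\log_2U\le m\le C\log U$. A $C^2$ map is \emph{$M$-bounded} if the map and its first two derivatives have norm at most $M$. We fix the following smooth maps, which are $C$-bounded in every dimension.
\begin{itemize}
\item A radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|v\|\le1/4$ and to $0$ for $\|v\|\ge1/2$.
\item A step $\gamma:\R\to[0,1]$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.
\item A bounded radial map $\theta$ with $\theta(v)=v$ for $\|v\|\le4$ and $\|D\theta\|\le1$. On $\R$ it is nondecreasing.
\item The function $J(v)=1-e^{-\|v\|^2}$.
\end{itemize}
Below, $C_0$ is an absolute constant that is large enough for the examples in Sections~\ref{secR} and~\ref{secB}. It depends only on $\chi$ and $J$.

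\begin{definition}\label{chain}
A \emph{chain} with $k$ stages and spread $\Gamma\ge1$ consists of a public code $\mathcal U\subset\R^m$ with $|\mathcal U|\le2^m$, a public tag $\tau_0\in\mathcal U$, and the following data for $j=1,\dots,k$. Group I holds a set $\mathcal A_j\subset\mathcal U$, and its machine $i$ holds a map $\xi_{ij}:\R^m\to\R^b$. Group II holds a set $\mathcal B_j\subset\mathcal U$ and a function $\beta_j:\R^m\times\R^b\times\R^m\to\R$. With $\bar\xi_j=\frac1{n'}\sum_i\xi_{ij}$, we require:
\begin{enumerate}
\item $\mathcal A_j\cap\mathcal B_j$ consists of a single tag $\tau_j$.
\item Each $\xi_{ij}$ is $C_0\Gamma$-bounded. The maps $\xi_{i1}$, $\bar\xi_j$ and $\beta_j$ are $C_0$-bounded.
\item On the ball $\|z-\tau_{j-1}\|\le1/4$, the map $\bar\xi_j(z)$ is a constant $\zeta_j$ with $\|\zeta_j\|\le3$, and $\beta_j(z,w,z')$ does not depend on $z$. If also $\|w-\zeta_j\|\le1/4$, then $\beta_j(z,w,z')=J(z'-\tau_j)$.
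\end{enumerate}
\end{definition}

We first define the reward of a stage. Write $s_\pm=\max\{\pm s,0\}$, and let
\[
\omega(v)=(1-4\|v\|^2)_+^2,\qquad a(s)=\int_0^s2\big(\min\{t,6-t\}\big)_+\,dt .
\]
The function $a$ is bounded, $a(s)=s_+^2$ for $s\le3$, and $0\le a'(s)\le2s_+$. For $(s,z)\in\R\times\R^m$, put
\begin{align*}
\nu_j(z)&=\sum_{\tau\in\mathcal A_j}\omega(z-\tau)+\sum_{\tau\in\mathcal B_j}\omega(z-\tau),\\
V_j(s,z)&=1+\tfrac32s_+^2+s_-^2+(s-1)_+^2+(\|z\|-2)_+^2-a(s)\nu_j(z).
\end{align*}
The bumps around distinct tags do not overlap. With $r=\|z-\tau_j\|$, we have $\nu_j=2(1-4r^2)^2$ for $r\le1/2$ and $\nu_j\le1$ otherwise. We call $(s,z)$ \emph{settled} if $1\le s\le3$ and $r\le1/4$.

\begin{lemma}\label{LV}
We have $V_j\ge0=V_j(2,\tau_j)$ and $V_j\le C+C\|\nabla V_j\|^2$. At settled points, $V_j\le C\|\nabla V_j\|^2$. At unsettled points, $V_j\ge1/2$, and $\|\nabla V_j\|>1/4$ if $s>1/2$.
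\end{lemma}

\begin{proof}
Write $V_j=V^0(s)+a(s)(2-\nu_j)+(\|z\|-2)_+^2$. Then $V^0$ equals $1+s^2$ for $s\le0$, $1-s^2/2$ on $[0,1]$, and $(s-2)^2/2$ on $[1,3]$. For $s\ge3$ its derivative is at least $s-2$. So $V_j\ge0$, and $V_j\ge1/2$ if $s\notin[1,3]$. If $s\in[1,3]$ and $r>1/4$, then $a(s)(2-\nu_j)\ge7/8$. The global upper bound follows from $V_j\le C(1+s^2+\|z\|^2)$ and $\|\nabla V_j\|\ge c(|s|+\|z\|)-C$.

For $0\le s\le3$ we have
\begin{equation}\label{dV}
\partial_sV_j=s(3-2\nu_j)+2(s-1)_+,
\end{equation}
and, if in addition $r\le1/4$,
\[
\|\nabla_zV_j\|=32s^2r(1-4r^2)\ge24s^2r .
\]
At a settled point, $2-\nu_j\le16r^2$, so $V_j\le C((s-2)^2+r^2)$. Also $24r\le\|\nabla_zV_j\|$ and $|s-2|\le|\partial_sV_j|+24r$. This proves the settled bound.

Now take an unsettled point with $s>1/2$. If $s\ge3$, then $\partial_sV_j\ge1$. If $s<3$ and $\nu_j\le5/4$, then $\partial_sV_j\ge s/2>1/4$. In the remaining case $\nu_j>5/4$, which forces $r<1/4$ and hence $s<1$. If $r>1/8$, then $\|\nabla_zV_j\|\ge6r>1/4$. If $r\le1/8$, then $\nu_j\ge7/4$ and $\partial_sV_j\le-s/2<-1/4$.
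\end{proof}

Fix $K\ge1$ and scales $\rho_j=e^{-j/(2K)}$. The variable is $y=(s_1,z_1,\dots,s_k,z_k,w)$, of dimension $k(m+1)+b$. Put $\hat s_j=s_j/\rho_j$, $\hat z_j=z_j/\rho_j$, $\hat z_0=\tau_0$, and define the gates
\[
\gamma_j=\gamma(\hat s_j),\qquad g_j=(1-\gamma_j)\prod_{l<j}\gamma_l .
\]
The next lemma lets all stages share the register $w$ with no loss of smoothness.

\begin{lemma}\label{Lgate}
Let $T_j$ be $C^2$ functions of $(z_{j-1},w,s_j,z_j)$ with $|T_j|\le M\rho_j^2$, $\|\nabla T_j\|\le M\rho_j$ and $\|\nabla^2T_j\|\le M$. Then $\sum_jg_jT_j$ is $CM$-smooth, and its gradient in $(s_l,z_l)$ has norm at most $CM\rho_l$.
\end{lemma}

\begin{proof}
Consider independent trials with success probabilities $\gamma_l$. Let $P_l=\prod_{i<l}\gamma_i$, and for $l<l'$ let $P_{ll'}=\prod_{i<l',\,i\ne l}\gamma_i$. Summing over the position of the first failure, and over the positions of the first two failures, gives
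\begin{equation}\label{trials}
\sum_lg_l=\sum_lP_l(1-\gamma_l)\le1,\qquad\sum_{l<l'}P_{ll'}(1-\gamma_l)(1-\gamma_{l'})\le1 .
\end{equation}
Each $g_j$ is multilinear in $\gamma_1,\dots,\gamma_j$, and
\[
\sum_j\Big|\frac{\partial g_j}{\partial\gamma_l}\Big|\le2P_l,\qquad
\sum_j\Big|\frac{\partial^2g_j}{\partial\gamma_l\,\partial\gamma_{l'}}\Big|\le2P_{ll'} .
\]
Since $1-\gamma$ is nonnegative with bounded second derivative, $|\gamma'|\le C\sqrt{1-\gamma}$.

Let dots denote derivatives along a unit vector whose $s_l$ components are $e_l$. Then $|\dot\gamma_l|\le C\sqrt{1-\gamma_l}\,|e_l|/\rho_l$ and $|\ddot\gamma_l|\le Ce_l^2/\rho_l^2$. The gate $g_j$ involves only indices $l\le j$, for which $\rho_j\le\rho_l$. By Cauchy--Schwarz and \eqref{trials},
\begin{align*}
\sum_j\rho_j|\dot g_j|&\le C\sum_lP_l\sqrt{1-\gamma_l}\,|e_l|\le C,\\
\sum_j\rho_j^2|\ddot g_j|&\le C\sum_le_l^2+C\sum_{l<l'}P_{ll'}\sqrt{(1-\gamma_l)(1-\gamma_{l'})}\,|e_le_{l'}|\le C .
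\end{align*}
Thus $\big|\sum_j(g_j\ddot T_j+2\dot g_j\dot T_j+\ddot g_jT_j)\big|\le CM$.

For the second claim, $(s_l,z_l)$ enters only $T_l$, $T_{l+1}$ and the gates with $j\ge l$. The first two contribute at most $2M\rho_l$. The gates contribute at most $2P_l\cdot M\rho_l^2\cdot C/\rho_l$.
\end{proof}

Choose a small absolute constant $\eta_1>0$, and then a much smaller one $\eta>0$. The hard function is
\begin{align}
\Phi(y)&=\sum_{j=1}^k\rho_j^2V_j(\hat s_j,\hat z_j)+\frac\eta2\|w\|^2+\eta\sum_{j=1}^kg_j\rho_j^2U_j,\label{Phi}\\
U_j&=-\big\langle\bar\xi_j(\hat z_{j-1}),\theta(w/\rho_j)\big\rangle+\eta_1\beta_j(\hat z_{j-1},w/\rho_j,\hat z_j)-\theta(\hat s_j).\nonumber
\end{align}
We split it as $\Phi=\frac1n\sum_i\phi_i$. Every machine receives the terms that contain no private data. Machine $i$ of group I also receives $n/n'$ times the terms containing $\mathcal A_j$ or $\bar\xi_j$, with $\xi_{ij}$ in place of $\bar\xi_j$. Each machine of group II also receives $n/n'$ times the terms containing $\mathcal B_j$ or $\beta_j$. We call stage $j$ settled if $(\hat s_j,\hat z_j)$ is settled.

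\begin{lemma}\label{Lfront}
If $j$ is the first unsettled stage at $y$, then $\|\nabla\Phi(y)\|>\eta^2\rho_j$.
\end{lemma}

\begin{proof}
Suppose not. Lemma~\ref{Lgate} gives $\|\nabla V_j\|\le\eta^2+C\eta\le1/4$, so $\hat s_j\le1/2$ by Lemma~\ref{LV}. Hence $g_j=1$, all other gates vanish, and all gates have zero gradient. Write $(s,z,u)=(\hat s_j,\hat z_j,w/\rho_j)$. Since $\|\hat z_{j-1}-\tau_{j-1}\|\le1/4$, the function
\[
V_j(s,z)+\eta\Big[\tfrac12\|u\|^2-\langle\zeta_j,\theta(u)\rangle+\eta_1\beta_j(\tau_{j-1},u,z)-\theta(s)\Big]
\]
has gradient of norm at most $\eta^2$ at this point. We examine $u$, $z$ and $s$ in turn.

\emph{The register.} We have $\|u-D\theta(u)^T\zeta_j\|\le\eta+C_0\eta_1\le1/4$. Thus $\|u\|<4$, so $D\theta(u)$ is the identity and $\|u-\zeta_j\|\le1/4$. Consequently $\beta_j(\tau_{j-1},u,\cdot)=J(\cdot-\tau_j)$.

\emph{The tag.} Suppose that $r=\|z-\tau_j\|\ge1/8$, and differentiate in the direction $e=(z-\tau_j)/r$. We claim that the term $-a(s)\nu_j$ contributes at least $-C\eta^2$. If $r\le1/2$, its contribution is nonnegative. If $r>1/2$, then $\nu_j\le1$, and \eqref{dV} gives $s_+\le|\partial_sV_j|\le2\eta$. So $a(s)\le4\eta^2$, which proves the claim.

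For $\|z\|\ge2$ we have $\langle z/\|z\|,e\rangle\ge(\|z\|-1)/(\|z\|+1)\ge1/3$. It follows that
\[
\tfrac23(\|z\|-2)_++2\eta\eta_1r\exp(-r^2)\le C\eta^2 .
\]
For $r\ge4$ the first term is at least $2/3$. For $1/8\le r\le4$ the second is at least $c\eta\eta_1$. Both cases are impossible when $\eta$ is small enough compared with $\eta_1$. Hence $r<1/8$ and $\nu_j\ge7/4$.

\emph{The switch.} The derivative in $s$ is now
\[
s_+(3-2\nu_j)-2s_--\eta\theta'(s)\le-2s_--\eta\theta'(s)\le-\eta,
\]
because $\theta'=1$ on $[-4,4]$. This contradicts the bound $\eta^2$.
\end{proof}

\begin{lemma}\label{LPL}
There is an absolute constant $C_1\ge1$ such that, for every chain, each $\phi_i$ is $C_1\Gamma$-smooth, $\|\nabla\phi_i(0)\|\le C_1$, $\Phi(0)\le C_1K$, $\min\Phi=0$, and
\[
\frac14\sum_{j\ \mathrm{unsettled}}\rho_j^2\ \le\ \Phi\ \le\ \frac{C_1K}2\|\nabla\Phi\|^2 .
\]
\end{lemma}

\begin{proof}
The reward terms in $\phi_i$ are $C$-smooth functions of disjoint blocks. Lemma~\ref{Lgate} with $M=C\Gamma$ covers the gated terms. At $y=0$ only the guidance of stage $1$ contributes to $\nabla\phi_i$, and $\xi_{i1}$ is $C_0$-bounded. Also $V_j(0,0)=1$ and $\sum_j\rho_j^2\le K$.

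If $g_j\ne0$, then stage $j$ is unsettled. For small $\eta$ we have $\eta|U_j|\le1/4$, so Lemma~\ref{LV} gives the lower bound on $\Phi$. The value $0$ is attained at $\hat s_j=2$, $\hat z_j=\tau_j$, $w=0$.

For the upper bound, let $j$ be the first unsettled stage, and write $\nabla_l$ for the gradient in $(s_l,z_l)$. For $l<j$ we have $g_l=0$ and $\gamma'(\hat s_l)=0$. Moreover $\nabla_{z_l}U_{l+1}=0$ by Definition~\ref{chain}. Thus $\nabla_l\Phi=\rho_l\nabla V_l$, and Lemma~\ref{LV} gives $\rho_l^2V_l\le C\|\nabla_l\Phi\|^2$.

For $l\ge j$, Lemmas~\ref{LV} and~\ref{Lgate} give $\rho_l^2V_l\le C\rho_l^2+C\|\nabla_l\Phi\|^2$. The gated sum in \eqref{Phi} is at most $C\rho_j^2$, and $\|w\|\le\|\nabla_w\Phi\|/\eta+C\rho_j$. Since $\sum_{l\ge j}\rho_l^2\le2K\rho_j^2$, we obtain
\[
\Phi\le C\|\nabla\Phi\|^2+CK\rho_j^2 .
\]
Lemma~\ref{Lfront} completes the estimate. If all stages are settled, the gated sum and its gradient vanish, and $\Phi\le C\|\nabla\Phi\|^2$ directly.
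\end{proof}

\subsection{From chains to the regularized problem}

\begin{lemma}\label{Lred}
Let $K=\kappa/(16C_1^2\Gamma)\ge1$ and $k=\lfloor\frac K2\log(1/\eps)\rfloor$, where $\eps\le\eps_0$ for a small absolute constant $\eps_0$. Assume $d\ge k(m+1)+b$. Suppose that a protocol with $T$ rounds and $B$ bits has accuracy $\eps$ under Assumptions~\ref{A1} and~\ref{A2}. Then there is a protocol with $T+1$ rounds and $B+km$ bits whose last message is a list of $k$ tags. On every chain with these parameters, with probability at least $0.89$, the list differs from $(\tau_1,\dots,\tau_k)$ in at most $k/100$ places.
\end{lemma}

\begin{proof}
Extend $\phi_i$ to $\R^d$ by ignoring the extra coordinates. Put $\tilde\phi_i(v)=\alpha R^2\phi_i(v/R)$, where $\alpha=\Lambda/(4C_1\Gamma)$ and $\alpha R^2=\Delta/(2C_1^2K)$. Let $\tilde\Phi$ be their average. By Lemma~\ref{LPL}, each $\tilde\phi_i$ is $\Lambda/4$-smooth, and
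\[
\tilde\Phi\le\frac{\|\nabla\tilde\Phi\|^2}{8\mu},\qquad\tilde\Phi(0)\le\frac\Delta2,\qquad\|\nabla\tilde\phi_i(0)\|^2\le\frac{\Lambda\Delta}8 .
\]
If $\lambda=\infty$, take $f_i=\tilde\phi_i$ and let $v_i$ below be the common output. Otherwise we invert the Moreau envelope by a sup-convolution, as in~\cite{LL}:
\[
f_i(x_i)=\max_v\Big\{\tilde\phi_i(v)-\frac\lambda2\|x_i-v\|^2\Big\}.
\]
The maximizer $v_i$ solves $x_i=v_i-\nabla\tilde\phi_i(v_i)/\lambda$, so it is a $4/3$-Lipschitz function of $x_i$. We have $\nabla f_i(x_i)=\lambda(v_i-x_i)=\nabla\tilde\phi_i(v_i)$. Hence $f_i$ is $\Lambda/3$-smooth and $G_i(x)=\lambda(v_i-\bar x)$.

The function being maximized has curvature between $-5\lambda/4$ and $-3\lambda/4$. Compare its values at $v_i$ and at $\bar x$, and put $E=\frac1n\sum_i\|v_i-\bar x\|^2=\|G(x)\|_n^2/\lambda^2$. This gives
\begin{equation}\label{sandwich}
\tilde\Phi(\bar x)+\tfrac38\lambda E\le F(x)\le\tilde\Phi(\bar x)+\tfrac58\lambda E .
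\end{equation}
If $v^*$ minimizes $\tilde\Phi$, the points $x_i=v^*-\nabla\tilde\phi_i(v^*)/\lambda$ have $v_i=\bar x=v^*$. So $F^*=0$, and it is attained.

The average of the $G_i$ equals the average of the $\nabla\tilde\phi_i(v_i)$. By smoothness, $\|\nabla\tilde\Phi(\bar x)\|\le\frac54\|G(x)\|_n$. Since $\lambda\ge4\mu$, inequality \eqref{sandwich} gives
\[
F(x)\le\Big(\frac{25}{128\mu}+\frac5{8\lambda}\Big)\|G(x)\|_n^2\le\frac{\|G(x)\|_n^2}{2\mu}.
\]
At $x=0$ we have $\lambda\|v_i\|=\|\nabla f_i(0)\|\le\frac43\|\nabla\tilde\phi_i(0)\|$, and \eqref{sandwich} gives $F(0)\le\Delta$. Both assumptions hold.

Run the given protocol. Machine $i$ can compute $v_i$ from its output. As $\tilde\Phi$ is nonnegative and $\Lambda/4$-smooth,
\[
\tilde\Phi(v_i)\le2\tilde\Phi(\bar x)+\tfrac\Lambda4\|v_i-\bar x\|^2 .
\]
By \eqref{sandwich}, $\frac1n\sum_i\tilde\Phi(v_i)\le2F(\hat x)$, which also holds for $\lambda=\infty$. Choose $i$ uniformly with the shared coins. With probability at least $0.89$, we have $\tilde\Phi(v_i)\le200\eps\Delta$, that is, $\Phi(v_i/R)\le400C_1^2K\eps$.

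Since $\rho_k^2\ge\sqrt\eps$, Lemma~\ref{LPL} shows that at most $1600C_1^2K\sqrt\eps\le k/100$ stages are unsettled at $v_i/R$. Machine $i$ sends the codeword nearest to each $\hat z_j$. At a settled stage this codeword is $\tau_j$.
\end{proof}

By decreasing $\eps_0$, we may assume below that $k$ exceeds any required absolute constant.

\subsection{The lower bound on rounds}\label{secR}

In pointer chasing, two players hold maps $p_\I,p_\II:[N]\to[N]$. Starting from $q_0=1$, set $q_l=p_\I(q_{l-1})$ for odd $l$ and $q_l=p_\II(q_{l-1})$ for even $l$. We use the following consequence of the theorem of Nisan and Wigderson~\cite{NW}.

\begin{lemma}\label{LNW}
A two-party protocol with shared coins that exchanges at most $h-2$ messages, and determines $q_h$ with probability at least $2/3$ on every input, sends at least $cN/h^2-Ch\log N$ bits.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T2}]
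Use Lemma~\ref{Lred} with $\Gamma=1$, so that $k=\Theta(T_*)$. Let $N=\lceil C(B+k)\rceil^5$. Assign a distinct codeword $[\sigma]$ to each sequence $\sigma$ over $[N]$ of length at most $2k$. This is possible with $b=m=O(k\log N)$, and the hypothesis on $d$ gives $d\ge k(m+1)+b$.

Give $p_\I$ to group I and $p_\II$ to group II. Let $\mathcal A_j$ contain the codewords of the sequences $(q_1,\dots,q_{2j})$ that obey $p_\I$ at all odd positions. Let $\mathcal B_j$ contain those that obey $p_\II$ at all even positions. Only the true pointer sequence lies in both. Put $\tau_0=[\emptyset]$ and
\begin{align*}
\xi_{ij}(z)&=\sum_\sigma\chi(z-[\sigma])\,\big[p_\I(\mathrm{last}(\sigma))\big],\\
\beta_j(z,w,z')&=\sum_\sigma\sum_{q=1}^N\chi(z-[\sigma])\,\chi(w-[q])\,J\big(z'-[\sigma,q,p_\II(q)]\big).
\end{align*}
Here $\sigma$ ranges over sequences of length $2j-2$, and $\mathrm{last}(\emptyset)=1$. At each point at most one summand is nonzero. These data therefore form a chain.

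When the protocol of Lemma~\ref{Lred} succeeds, a majority of its tags with $j\ge k/2$ are correct. They determine $q_h$ for $h=2\lfloor k/2\rfloor$. Two players can simulate the groups with $2(T+1)$ messages and $B+O(k^2\log N)$ bits. By the choice of $N$, this is below the bound of Lemma~\ref{LNW}. Hence $2(T+1)>h-2$, and $T\ge k/4$.
\end{proof}

\subsection{The lower bound on bits}\label{secB}

Here the vector written to the register is a sum of independent Gaussian shares, one for each machine of group I. Group II must recognize this sum in an exponentially long list. That takes $\Omega(d)$ information about the sum, and hence $\Omega(nd)$ information about the shares. The shares are $\sqrt n$ times longer than their mean, so a chain can have $k=\Theta(T_*/\sqrt n)$ stages.

We measure information in nats. We use the entropy power inequality in the following form~\cite{DCT}. For independent random vectors $X_1,\dots,X_{n'}$ with finite second moments and finite differential entropies,
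\begin{equation}\label{EPI}
h\Big(\frac{X_1+\dots+X_{n'}}{\sqrt{n'}}\Big)\ge\frac1{n'}\sum_ih(X_i).
\end{equation}
We also use the standard fact that $\sum_lI(X_l;\Pi)$ is at most the entropy of $\Pi$ when the $X_l$ are independent.

\begin{proof}[Proof of Theorem~\ref{T3}]
Use Lemma~\ref{Lred} with $\Gamma=\sqrt n$, so that $k=\Theta(T_*/\sqrt n)$. We must show $B\ge cndk$, and may assume $B\le ndk$. Put
\[
B'=B+d,\qquad M=2\cdot10^4ndk,\qquad b_0=\lfloor d/4\rfloor,\qquad W=\lceil e^{b_0/100}\rceil .
\]
Thus $B'/M\le10^{-4}$. Take a code $\mathcal U$ with two disjoint parts $\mathcal U_1,\mathcal U_2$ of size $10^3kM^2$ each, and let $b=2b_0$. Then $m=O(\log(nd))$. The hypothesis on $d$ gives $d\ge k(m+1)+b$ and $M\le e^{b_0/200}$.

\emph{Step 1: the input distribution.} Each stage has two independent \emph{cells}, indexed by $e\in\{1,2\}$. A \emph{null} cell consists of the following independent variables:
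\begin{itemize}
\item a share $X_i\sim N(0,I_{b_0})$ for each machine $i$ of group I;
\item tags $\tau^\I_1,\dots,\tau^\I_M$, uniform in $\mathcal U_e$ and known to group I;
\item tags $\tau^\II_1,\dots,\tau^\II_M$, uniform in $\mathcal U_e$, and vectors $S_{rq}\sim N(0,I_{b_0})$ for $r\le M$ and $q\le W$, all known to group II.
\end{itemize}
Write $S=\sum_iX_i/\sqrt{n'}$. To \emph{plant} a cell, choose $r',r,q$ uniformly and overwrite $(\tau^\II_r,S_{rq})$ by $(\tau^\I_{r'},S)$. In stage $j$, a uniformly random cell $e_j$ is planted and the other is null. The stages are independent.

Let $\mathcal A_j$ and $\mathcal B_j$ be the sets of tags that the two groups hold in stage $j$. With superscripts denoting cells and $w=(w^1,w^2)$, define
\[
\xi_{ij}=\sqrt{\frac{n'}{b_0}}\,(X_i^1,X_i^2),\qquad
\beta_j(z,w,z')=\sum_{e,r,q}\chi\Big(w^e-\frac{S^e_{rq}}{\sqrt{b_0}}\Big)J\big(z'-\tau_r^{\II,e}\big).
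\]
Then $\zeta_j=(S^1,S^2)/\sqrt{b_0}$. Stage $1$ is made public, and there we replace each $\xi_{i1}$ by $\zeta_1$.

These data form a chain, with $\tau_j$ the planted tag, if the following hold in every cell.
\begin{enumerate}
\item The shares and $S$ have norm at most $2\sqrt{b_0}$.
\item The vectors $S_{rq}$ are at pairwise distance at least $\sqrt{b_0}$. In a null cell, $S$ is also at least this far from all of them.
\item The two groups have no common tag other than a planted one.
\end{enumerate}
A chi-squared variable with $b_0$ degrees of freedom is below $b_0/2$ with probability at most $e^{-b_0/16}$, and above $4b_0$ with probability at most $e^{-b_0/2}$. A union bound shows that all three conditions hold with probability at least $0.99$. A machine whose own data violate the bounds in Definition~\ref{chain} uses the zero loss, so the protocol is always defined.

Let $\Pi$ be the transcript of the protocol from Lemma~\ref{Lred}. Given the coins, its entropy is at most $B'$. The part of the code containing the $j$-th announced tag is a guess for $e_j$. Averaged over $2\le j\le k$, this guess is correct with probability at least $0.88\cdot0.98>0.85$.

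\emph{Step 2: information about the sums.} Let $Z$ consist of the coins, stage $1$, all indices $e_j$, and the contents of all planted cells. Given $Z$, the variables in the remaining null cells are independent. Let $\mathcal T$ be the group I tags in these cells. Write $X_{ij}$ and $S_j$ for the shares and the normalized sum in the null cell of stage $j\ge2$.

For fixed coins, the inputs that produce a given transcript form a product set over the machines. Thus $X_{1j},\dots,X_{n'j}$ remain independent given $(Z,\mathcal T,\Pi)$. Given only $(Z,\mathcal T)$, each of them and $S_j$ is standard Gaussian. Applying \eqref{EPI} conditionally and averaging gives
\[
I_j:=I(S_j;\Pi\mid Z,\mathcal T)\le\frac1{n'}\sum_iI(X_{ij};\Pi\mid Z,\mathcal T).
\]
All the shares are independent given $(Z,\mathcal T)$, so
\begin{equation}\label{sumI}
\sum_{j=2}^kI_j\le\frac{B'}{n'} .
\end{equation}

\emph{Step 3: planting the second cell.} Let $P$ be the law of $(Z,\Pi)$. Let $P_j$ be its law when the null cell of stage $j$ is planted as well, with $Z$ unchanged. Under $P_j$, the index $e_j$ is independent of the inputs and the coins. The guess is then correct with probability $1/2$. By Step 1,
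\begin{equation}\label{TVlow}
\frac1{k-1}\sum_{j=2}^k\mathrm{TV}(P,P_j)\ge0.35 .
\end{equation}

Fix $j$, a value of $Z$, and a transcript of positive probability under $P$. Let $\mathsf N=N(0,I_{b_0})$. Let $\mathsf m$ be the product of the uniform law on the tags of the null cell and $\mathsf N$. Take independent uniform indices $r',r,q$. Conditionally on the transcript, let $\pi$ be the density of $(\tau^\I_{r'},S_j)$ and $\varpi$ the density of $(\tau^\II_r,S_{rq})$, both with respect to $\mathsf m$. Denote their tag marginals by $\pi_1$ and $\varpi_1$. We identify densities with the laws they define.

Planting amounts to drawing $(\tau,S)\sim\mathsf m$ and then drawing the data of the two groups independently, each conditioned on its pair being $(\tau,S)$. The transcript is a product event between the groups. By Bayes' rule, planting multiplies its probability by $\int\pi\varpi\,d\mathsf m$. Therefore
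\begin{equation}\label{TVeq}
\mathrm{TV}(P,P_j)=\E_P\Big(1-\int\pi\varpi\,d\mathsf m\Big)_+ .
\end{equation}

\emph{Step 4: bounding the distance.} Independence of the list entries and convexity of relative entropy give
\begin{equation}\label{KLs}
\E\,\KL(\pi_1\|\mathrm{unif})\le\frac{B'}M,\qquad
\E\,\KL(\varpi_1\|\mathrm{unif})\le\frac{B'}M,\qquad
\E\,\KL(\varpi\|\varpi_1\otimes\mathsf N)\le\frac{B'}{MW}.
\end{equation}
For the last bound, the left side equals $I(S_{rq};\Pi,\tau^\II_r\mid Z)$ with random $r,q$. This is at most the average over fixed $r,q$ of $I(S_{rq};\Pi\mid Z,\tau^\II_1,\dots,\tau^\II_M)$. Since $S_j$ is independent of $(Z,\mathcal T,r')$, the chain rule also gives
\begin{equation}\label{KLpi}
\E\,\KL(\pi\|\mathsf m)=I(\tau^\I_{r'},S_j;\Pi\mid Z)\le\frac{B'}M+I_j .
\end{equation}

Define two sets of pairs $(\tau,S)$, depending on $(Z,\Pi)$:
\[
E_1=\{\varpi_1<0.9\},\qquad E_2=\{\varpi_1\ge0.9,\ \varpi<0.9\,\varpi_1\}.
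\]
Outside them $\varpi\ge0.81$. So \eqref{TVeq} is at most $0.19+\E\pi(E_1)+\E\pi(E_2)$. Pinsker's inequality and \eqref{KLs} give
\[
\E\pi(E_1)\le11\sqrt{\frac{B'}{2M}}\le0.08,\qquad
\E\,\mathsf m(E_2)\le\frac1{0.09}\sqrt{\frac{B'}{2MW}}\le W^{-1/2}.
\]
For any two laws $Q,Q'$ and any event $E$, we have $Q(E)\log(1/Q'(E))\le\KL(Q\|Q')+\log2$. Apply this to the event $(\tau,S)\in E_2$, where $(Z,\Pi)\sim P$ and $(\tau,S)$ is drawn from $\pi$ under $Q$ and from $\mathsf m$ under $Q'$. By \eqref{KLpi}, $\E\pi(E_2)\le2(I_j+1)/\log W$. Hence
\[
\mathrm{TV}(P,P_j)\le0.27+\frac{2(I_j+1)}{\log W}.
\]

Together with \eqref{TVlow}, this shows that the average of the $I_j$ is at least $0.04\log W-1\ge cd$. By \eqref{sumI}, $B+d\ge cn'(k-1)d$. Since $k$ is large, $B\ge cndk$ for a smaller absolute constant $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}, parts 2 and 3]
Let $\eps_0$ be small enough for Theorems~\ref{T2} and~\ref{T3}, and put $\mu=\delta^2/(2\eps_0\Delta)$. On problems that also satisfy Assumption~\ref{A2}, the bound $\|G(\hat x)\|_n\le\delta$ implies $F(\hat x)-F^*\le\eps_0\Delta$. Apply the two theorems with $\eps=\eps_0$ and $\kappa=2\eps_0T_\delta$.
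\end{proof}

\end{document}
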